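# When Is One Round Enough? Short Proofs and a Correction for Identifying Refund Hunters

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Agarwal, and Ma (2026) use belief propagation (BP) to identify strategic customers and drivers from reports of missing deliveries. We give short proofs of their guarantees for one round of BP. Their assumptions, which we keep, are independent types, matching that ignores types, at most one order per pair, and correctly specified parameters. Their optimality theorem says that driver scores are exponentially close to the true types, and customer scores to an oracle's scores. We prove it in full, including its extension to mis-specified parameters under a sign condition, using one expectation bound and Markov's inequality. Their second theorem compares the false positive exponents of the naïve, oracle, and BP scores, and we obtain all three from one change of measure. For the BP exponent we add a hypothesis: the number of drivers that the tested customer shares with any other customer is at most a small constant times the number of orders per driver. Some such hypothesis is necessary, because the statement as printed is false. For suitable parameters on the complete bipartite graph, one round of BP is exponentially worse than the naïve score.

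## 1 Introduction

A report of a missing meal is evidence against two people: the customer who filed it and the driver who carried the order. Counting reports charges both. Yu, Agarwal, and Ma [2026] instead score the drivers first, and then weigh each report by the score of the driver involved. They show that one round of this procedure brings the customer scores close to those of an oracle who knows which drivers are strategic.

Their analysis has to deal with two difficulties.

- *Errors pass from drivers to customers.* They bound each driver's error by Hoeffding's inequality, and then take a union bound over a customer's drivers.
- *False positives are rare events.* For each of three scores, they locate the threshold by the Berry–Esseen theorem, apply the Bahadur–Rao theorem, and study the resulting rate function.

The complete argument uses fourteen claims, three lemmas, and a corollary, and it is the only proof of these results that we know. We show that both difficulties can be handled by taking expectations.

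### 1.1 Our Results

**Model.** We use the model of Yu et al. and their assumptions (A1)–(A3), recalled in Sections 2 and 3. All results concern the first iteration of their algorithm.

**Main Results.** Theorem 1 is their optimality theorem at full strength. It holds on every interaction graph, and also under their weaker condition on mis-specified parameters. We show that a driver's *expected* error is exponentially small. Expectations add, so the same follows for the gap between a customer's score and the oracle's. Markov's inequality then gives both high-probability bounds. The proof consists of two short claims and one display (Appendices A.1 and A.2).

Theorem 2 gives the false positive exponents. The naïve and oracle scores are both exact likelihood ratio statistics, for different observations. The BP score is a perturbation of the oracle's. One form of Stein's lemma therefore covers all three, without computing any rate function.

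The BP part of Theorem 2 has a hypothesis that Yu et al. do not state. Their proof applies limit theorems for i.i.d. variables to the messages that a customer receives. On a regular graph these messages are i.i.d. if no two of the customer's drivers share a second customer, but in general they are dependent. We allow much more overlap: the customer may share up to $\epsilon_0 d$ drivers with each other customer. Here $d$ is the smallest order count among her drivers, and $\epsilon_0>0$ depends only on the parameters. Under this condition the BP exponent equals the oracle's.

We do not prove the BP part for all regular graphs, as it is printed, because that statement is false. Proposition 1 gives a counterexample.

### 1.2 Related Work

**Refund hunters.** The model, the algorithm, and the bounds and exponents in Theorems 1 and 2 are due to Yu et al. [2026]. We also keep their plan of passing driver errors to customers through a Lipschitz bound. Their computation of the oracle message's moment generating function at $1$ is an instance of the change of measure that we use throughout. Our contributions are the shorter arguments, the treatment of dependent messages, and the counterexample.

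**Comparison with an oracle.** Ok et al. [2016] prove optimality of BP for crowdsourcing on sparse random regular graphs by comparing it with an oracle. Zhou and Amini [2018] and Zhou [2026] show that likelihood-based refinement attains oracle error rates in block models. These works concern other models, and we use none of their results.

**Testing and dependence.** Our tools are classical. Bounding an error by a fractional moment of a likelihood ratio goes back to Chernoff [1952]; see also Hellman and Raviv [1970]. Lemma 1 adapts the usual proof of Stein's lemma [Cover and Thomas, 2006, Section 11.8] to a perturbed statistic. Boroumand and Guillén i Fàbregas [2021] study exponents of mismatched likelihood ratio tests. Lemma 2 is Finner's [1992] inequality, which controls the "read-$k$" dependence studied by Gavinsky et al. [2012]. Its inductive proof is standard; see, for example, Duppala et al. [2023]. We prove both lemmas below.

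## 2 Preliminaries

**Model.** Customer $i$ has type $u_i\sim\mathrm{Ber}(\phi^*)$ and driver $j$ has type $v_j\sim\mathrm{Ber}(\psi^*)$, all independently. Type $1$ means strategic. Given the types, the orders are reported missing independently. An order between types $x$ and $y$ is reported with probability $1-(1-\alpha^*x)(1-\beta^*y)(1-\gamma^*)$.

The algorithm uses parameters $\alpha,\beta,\gamma,\phi,\psi$ in place of the starred ones. All parameters lie in $(0,1)$. For $x,y\in[0,1]$, put

$$\rho^{(x,y)}=1-(1-\alpha x)(1-\beta y)(1-\gamma),\qquad L^{(x,y)}(1)=\rho^{(x,y)},\qquad L^{(x,y)}(0)=1-\rho^{(x,y)}.$$

These expressions are affine in each of $x$ and $y$. Averaging one of them over a Bernoulli type is therefore the same as substituting the mean of that type.

The analysis assumes at most one order per pair, so the orders form a bipartite graph. Let $N_i$ and $N_j$ be the neighborhoods of customer $i$ and driver $j$, with sizes $T_{i,\cdot}\ge1$ and $T_{\cdot,j}\ge 1$. Set $h_{i,j}=1$ if the order between them is reported, and $h_{i,j}=0$ otherwise. We write $D_{\mathrm{KL}}(a\|b)$ for the Kullback–Leibler divergence between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$.

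**Naïve Approach.** The naïve score of customer $i$ is her report rate, $T_{i,\cdot}^{-1}\sum_{j\in N_i}h_{i,j}$.

## 3 One Round of Belief Propagation

The first iteration uses two kinds of messages:

$$f(h)=\log\frac{L^{(\phi,1)}(h)}{L^{(\phi,0)}(h)},\qquad g(h,y)=\log\frac{L^{(1,y)}(h)}{L^{(0,y)}(h)}.$$

Both are strictly larger at $h=1$ than at $h=0$. The driver scores, with and without the order of customer $i$, are given by

$$\operatorname{logit}q_j^{(1)}=\operatorname{logit}\psi+\sum_{k\in N_j}f(h_{k,j}),\qquad \operatorname{logit}q_{j,-i}^{(1)}=\operatorname{logit}\psi+\sum_{k\in N_j\setminus\{i\}}f(h_{k,j}). \tag{1}$$

The score of customer $i$ is then given by

$$\operatorname{logit}p_i^{(1)}=\operatorname{logit}\phi+S^{\mathrm{BP}},\qquad S^{\mathrm{BP}}=\sum_{j\in N_i}g\big(h_{i,j},q^{(1)}_{j,-i}\big). \tag{2}$$

Equations (1) and (2) are the first iteration of Algorithm 1 of Yu et al., with the averages over types carried out. We call this procedure BP(1).

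### 3.1 Optimality

**Oracle Customer Scores.** The oracle uses the true driver types in place of the driver scores:

$$\operatorname{logit}p_i^\star=\operatorname{logit}\phi+S^\star,\qquad S^\star=\sum_{j\in N_i}g(h_{i,j},v_j). \tag{3}$$

**Assumptions.**

- (A1) The matching is independent of the types.
- (A2) No customer and driver share more than one order.
- (A3) The algorithm's parameters equal the true ones.

By (A1) we may condition on the graph, and we do so throughout. Probabilities refer to the types and the outcomes.

Let $\mu_y=\mathbb E[f(h_{k,j})\mid v_j=y]$. Yu et al. note that, for their first theorem, (A3) can be weakened to a sign condition.

- (A3′) $\mu_0<0<\mu_1$.

This follows from (A3), which gives $\mu_1=D_{\mathrm{KL}}(\rho^{(\phi,1)}\|\rho^{(\phi,0)})$ and $\mu_0=-D_{\mathrm{KL}}(\rho^{(\phi,0)}\|\rho^{(\phi,1)})$.

**Theorem 1 (Optimality).** *Assume (A1), (A2), and either (A3) or (A3′). There are constants $C_0,C_1,C_2,C_3>0$, depending only on the parameters, such that the following hold for all $\delta\in(0,1)$. Each driver $j$ satisfies, with probability at least $1-\delta$,*

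$$|q_j^{(1)}-v_j|\le\exp\Big(-C_1T_{\cdot,j}+C_0\sqrt{T_{\cdot,j}\log(1/\delta)}+C_2\Big).$$

*Each customer $i$, with $d=\min_{j\in N_i}T_{\cdot,j}$, satisfies, with probability at least $1-\delta$,*

$$|p_i^{(1)}-p_i^\star|\le\exp\Big(-C_1(d-1)+C_0\sqrt{(d-1)\log(T_{i,\cdot}/\delta)}+\log T_{i,\cdot}+C_3\Big).$$

The proof is in Appendix A.2. The square roots suggest that a concentration inequality is needed. In fact they come from $\min\{a,b\}\le\sqrt{ab}$.

### 3.2 False Positive Rates

Fix a customer $i$, and let $\mathbb P_x$ and $\mathbb E_x$ denote probability and expectation given $u_i=x$. A *threshold test* flags her when her score exceeds a threshold, and clears her when it is below. Its true positive rate (TPR) and false positive rate (FPR) are the probabilities of flagging under $\mathbb P_1$ and $\mathbb P_0$.

Scores are discrete, so we break ties at random to meet a target TPR exactly. The proofs use only that the TPR stays bounded away from $0$ and $1$. Define

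$$T=T_{i,\cdot},\qquad d=\min_{j\in N_i}T_{\cdot,j},\qquad \kappa=\max_{k\ne i}|N_k\cap N_i|,$$

where $k$ ranges over the other customers. Define also

$$c_-=D_{\mathrm{KL}}\big(\rho^{(1,\psi)}\,\|\,\rho^{(0,\psi)}\big),\qquad c_+=\mathbb E_{y\sim\mathrm{Ber}(\psi)}\,D_{\mathrm{KL}}\big(\rho^{(1,y)}\,\|\,\rho^{(0,y)}\big).$$

**Theorem 2.** *Assume (A1)–(A3). Fix the parameters and a target TPR $r\in(0,1)$. Consider a sequence of markets, each with a tested customer, along which $T\to\infty$ and $d\to\infty$. Then $c_+>c_-$, and*

$$-\frac1T\log\mathrm{FPR}^{\mathrm{naive}}\to c_-,\qquad -\frac1T\log\mathrm{FPR}^{\star}\to c_+.$$

*Moreover, there is $\epsilon_0>0$, depending only on the parameters, such that if $\kappa\le\epsilon_0d$ for all but finitely many markets in the sequence, then*

$$-\frac1T\log\mathrm{FPR}^{\mathrm{BP(1)}}\to c_+.$$

The proof is in Appendix A.3. Yu et al. state their theorem for $d$-regular graphs, where $T=d$, and mention an extension to different degrees on the two sides. Theorem 2 covers both settings, subject to the overlap condition for BP(1).

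The overlap condition holds whenever $\kappa=o(d)$. In particular, it holds if no 4-cycle passes through $i$, since then $\kappa=1$. Under the condition, $\mathrm{FPR}^{\mathrm{naive}}/\mathrm{FPR}^{\mathrm{BP(1)}}=e^{(c_+-c_-)T+o(T)}$.

## 4 A Market Where BP Loses

The overlap condition cannot simply be deleted.

**Proposition 1.** *Let $\alpha=\psi=0.9$, $\beta=0.2$, and $\phi=0.25$, and fix a sufficiently small $\gamma>0$. Assume (A1)–(A3), and let the graph be the complete bipartite graph $K_{d,d}$. For every target TPR in $(0,1)$,*

$$\limsup_{d\to\infty}\,-\frac1d\log\mathrm{FPR}^{\mathrm{BP(1)}}\le\log\frac43<c_-<c_+.$$

The proof is in Appendix A.4. With probability $(3/4)^{d-1}$, all the other customers are straightforward. Reports are then so scarce that strategic drivers look straightforward too. The tested customer is blamed for the orders that those drivers kept.

This contradicts the BP part of Theorem 2 of Yu et al., which has no overlap condition. Taking disjoint copies of $K_{d,d}$ gives the same result in arbitrarily large markets. The parameters are extreme, and the example does not bear on their experiments.

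## 5 Concluding Remarks

Both guarantees rest on the sum of the errors in the scores of a customer's drivers. The optimality theorem needs only the mean of this sum, so it holds on every graph. The false positive exponent needs an exponential moment, which is sensitive to shared customers. Overlap up to $\epsilon_0d$ is harmless, while overlap $d$ can reverse the comparison with the naïve score. We have not determined the best value of $\epsilon_0$.

# Appendices

## A Proofs

### A.1 Two Properties of the Messages

Put $K=1/(\psi(1-\psi))$. Then $K>1$ and $e^{|\operatorname{logit}\psi|}\le K$.

**Claim 1.** *Assume (A1), (A2), and (A3′). There is $c>0$, depending only on the parameters, such that any score $q$ in (1) computed from $t\ge0$ orders of driver $j$ satisfies*

$$\mathbb E|q-v_j|\le Ke^{-ct}.$$

*Proof.* Condition on $v_j=y$ and put $\sigma=1-2y$. The $t$ outcomes are then i.i.d., since they involve distinct customers. The function

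$$m_y(s)=\mathbb E\big[e^{s\sigma f(h_{k,j})}\mid v_j=y\big]$$

satisfies $m_y(0)=1$ and $m_y'(0)=\sigma\mu_y<0$. So we can fix $s\in(0,1]$ and $c>0$ with $m_0(s),m_1(s)\le e^{-c}$.

Let $X=\sigma\operatorname{logit}q$ be the log-odds that $q$ gives to the wrong type. Then

$$|q-y|=\frac{e^X}{1+e^X}\le\min\{1,e^X\}\le e^{sX}.$$

By (1) and independence, $\mathbb E[e^{sX}\mid v_j=y]\le K^s\,m_y(s)^t\le Ke^{-ct}$. ∎

Under (A3) one can take $s=1/2$, with $e^{-c}=\sum_{h\in\{0,1\}}\sqrt{L^{(\phi,0)}(h)L^{(\phi,1)}(h)}$, the Bhattacharyya coefficient.

**Claim 2.** *For $h\in\{0,1\}$, the function $g(h,\cdot)$ is $(1/\gamma)$-Lipschitz on $[0,1]$. Consequently,*

$$|S^{\mathrm{BP}}-S^\star|\le\Delta:=\frac1\gamma\sum_{j\in N_i}\big|q^{(1)}_{j,-i}-v_j\big|.$$

*Proof.* The function $g(0,y)=\log(1-\alpha)$ is constant. The function $g(1,y)=\log\rho^{(1,y)}-\log\rho^{(0,y)}$ is a difference of two terms. Each has derivative in $[0,1/\gamma]$, because $\rho^{(x,y)}\ge\gamma$ and $0\le\partial_y\rho^{(x,y)}\le1$. Now compare (2) and (3) term by term. ∎

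### A.2 Proof of Theorem 1

The function $\operatorname{logit}^{-1}$ is $1$-Lipschitz, and each $q^{(1)}_{j,-i}$ uses at least $d-1$ orders. So Claims 1 and 2 give

$$\mathbb E|q_j^{(1)}-v_j|\le Ke^{-cT_{\cdot,j}},\qquad \mathbb E|p_i^{(1)}-p_i^\star|\le\mathbb E\Delta\le\frac{KT_{i,\cdot}}{\gamma}\,e^{-c(d-1)}. \tag{4}$$

Each of the two errors is thus a variable $Y\in[0,1]$ with $\mathbb EY\le Me^{-ct}$ for some $M\ge1$ and $t\ge0$. By Markov's inequality, $Y\le Me^{-ct}/\delta$ with probability at least $1-\delta$. Also $Y\le M$ always. Hence, with probability at least $1-\delta$,

$$Y\le M\exp\big(-ct+\min\{ct,\log(1/\delta)\}\big)\le M\exp\Big(-ct+\sqrt{ct\log(1/\delta)}\Big).$$

Since $\log(1/\delta)\le\log(T_{i,\cdot}/\delta)$, both bounds of the theorem follow, with

$$C_0=\sqrt c,\qquad C_1=c,\qquad C_2=\log K,\qquad C_3=\log(K/\gamma).\qquad ∎$$

*Remark (not needed for the theorem).* The theorem leaves $C_1$ unspecified. The proof of Yu et al. produces the value $\mu=\min\{-\mu_0,\mu_1\}$, and we can recover it by applying Markov's inequality to $Y^s$.

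By Taylor's theorem there is $R\ge\mu$ with $m_y(s)\le e^{-\mu s+Rs^2}$ on $[0,1]$. Let $(t,n,M)$ be $(T_{\cdot,j},1,K)$ for the driver error, and $(d-1,T_{i,\cdot},K/\gamma)$ for the customer error. Using $|q-y|^s\le e^{sX}$ and $(\sum a_j)^s\le\sum a_j^s$, we get $\mathbb EY^s\le nM^se^{t(-\mu s+Rs^2)}$ for $0<s\le\mu/R$. The choice $s=\sqrt{\log(n/\delta)/t}$ gives, with probability at least $1-\delta$,

$$Y\le M\exp\Big(-\mu t+(R+1)\sqrt{t\log(n/\delta)}\Big).$$

If $t=0$, or if this $s$ exceeds $\mu/R$, the right side is at least $1$ and there is nothing to prove.

### A.3 Proof of Theorem 2

Applying a strictly increasing function to a score does not change its threshold tests. We apply Lemma 1 of Appendix A.5 once to each score.

**Naïve.** Observe only the outcomes $(h_{i,j})_{j\in N_i}$. Under $\mathbb P_x$ they are i.i.d. $\mathrm{Ber}(\rho^{(x,\psi)})$. Their log-likelihood ratio is

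$$\Lambda=\sum_{j\in N_i}g(h_{i,j},\psi),$$

which is a strictly increasing function of the naïve score. By the law of large numbers, $\Lambda/T\to c_-$ in $\mathbb P_1$-probability. Lemma 1 with $S=\Lambda$ gives the exponent $c_-$.

**Oracle.** Now observe all outcomes, and all types except $u_i$. Only the orders of $i$ contribute to the likelihood ratio, so $d\mathbb P_1/d\mathbb P_0=e^{S^\star}$. The pairs $(h_{i,j},v_j)$, $j\in N_i$, are i.i.d. under $\mathbb P_1$, so $S^\star/T\to c_+$ in $\mathbb P_1$-probability. Lemma 1 with $S=\Lambda=S^\star$ gives the exponent $c_+$.

**BP(1).** Keep the oracle's observations, and take $\Lambda=S^\star$ and $S=S^{\mathrm{BP}}$. The variable $\Delta$ involves no order of $i$, so it is independent of $u_i$. By Claim 2 and Lemma 1, it suffices to show that $\mathbb Ee^\Delta=e^{o(T)}$.

Put $\eta_j=|q^{(1)}_{j,-i}-v_j|\in[0,1]$ for $j\in N_i$. Generate the outcomes as $h_{k,j}=\mathbf 1\{U_{k,j}\le\rho^{(u_k,v_j)}\}$, with independent uniform variables $U_{k,j}$. Each $v_j$ and each $U_{k,j}$ affects at most one of the $\eta_j$. Each $u_k$ affects at most $\kappa$ of them, and $\kappa\ge1$ once $d\ge2$.

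Apply Lemma 2, then the bound $e^{a\eta}\le1+e^a\eta$ for $a\ge0$ and $\eta\in[0,1]$, and then Claim 1:

$$\mathbb Ee^\Delta\le\prod_{j\in N_i}\big(\mathbb Ee^{\kappa\eta_j/\gamma}\big)^{1/\kappa}\le\Big(1+Ke^{\kappa/\gamma-c(d-1)}\Big)^{T/\kappa}.$$

Take $\epsilon_0=c\gamma/2$. If $\kappa\le\epsilon_0d$, the right side is at most $(1+Ke^{c-cd/2})^T=e^{o(T)}$, as required. (When $\kappa=1$, the $\eta_j$ are independent and Lemma 2 is not needed.)

**The strict gap.** Let $(h,v)$ be the outcome and driver type for one order of $i$. The difference $g(h,\psi)-g(h,v)$ is zero when $h=0$ and nonzero when $h=1$, so it is not constant. Strict Jensen and two changes of measure give

$$c_--c_+=\mathbb E_1\big[g(h,\psi)-g(h,v)\big]<\log\mathbb E_1e^{g(h,\psi)-g(h,v)}=\log\mathbb E_0e^{g(h,\psi)}=\log1=0.\qquad ∎$$

### A.4 Proof of Proposition 1

Here $T=d$. The bound (4) holds on every graph, so $\mathbb E\Delta\to0$. Hence $S^{\mathrm{BP}}/d\to c_+$ in $\mathbb P_1$-probability. Since the TPR is fixed in $(0,1)$, the threshold $\tau$ on $S^{\mathrm{BP}}$ satisfies $\tau/d\to c_+$.

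Let $\mathcal E$ be the event that all customers other than $i$ are straightforward. Then $\mathbb P_0(\mathcal E)=(3/4)^{d-1}$. We now work under $\mathbb P_0(\,\cdot\mid\mathcal E)$.

Given $v_j$, the orders of driver $j$ with the other customers are reported independently, with probability $\rho^{(0,v_j)}$. Since $\beta<\alpha\phi$,

$$\rho^{(0,v_j)}\le\rho^{(0,1)}<\rho^{(\phi,0)}.$$

As $f(1)>f(0)$, each of these orders has mean message at most $\mu_0<0$, whatever the value of $v_j$. By the law of large numbers and bounded convergence, $\mathbb E_0[q^{(1)}_{j,-i}\mid\mathcal E]\to0$. By symmetry, this expectation is the same for all $j$.

The Lipschitz bound in Claim 2 now shows that $d^{-1}\big(S^{\mathrm{BP}}-\sum_jg(h_{i,j},0)\big)\to0$ in probability. The outcomes $h_{i,j}$ are still i.i.d. $\mathrm{Ber}(\rho^{(0,\psi)})$. So, in probability,

$$S^{\mathrm{BP}}/d\to b:=\rho^{(0,\psi)}g(1,0)+\big(1-\rho^{(0,\psi)}\big)\log(1-\alpha).$$

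As $\gamma\to0$, we have $g(1,0)=\log(1/\gamma)+O(1)$, while $g(1,1)$ and $g(0,\cdot)$ stay bounded. Therefore

$$b=\psi\beta\log(1/\gamma)+O(1),\qquad c_+=(1-\psi)\alpha\log(1/\gamma)+O(1).$$

Since $\psi\beta=0.18>0.09=(1-\psi)\alpha$, we have $b>c_+$ for all small $\gamma$. Fix such a $\gamma<0.01$. Then $\mathbb P_0(S^{\mathrm{BP}}>\tau\mid\mathcal E)\to1$, and so

$$\mathrm{FPR}^{\mathrm{BP(1)}}\ge(1-o(1))\,(3/4)^{d-1}.$$

Finally, $\rho^{(1,\psi)}-\rho^{(0,\psi)}=0.738(1-\gamma)$. Pinsker's inequality $D_{\mathrm{KL}}(x\|y)\ge2(x-y)^2$ gives $c_->1>\log(4/3)$, and $c_-<c_+$ by Theorem 2. ∎

### A.5 Technical Lemmas

**Lemma 1 (Stein's lemma with a perturbed statistic).** *Consider a sequence of pairs of probability measures with $d\mathbb P_1/d\mathbb P_0=e^\Lambda$, where $\Lambda$ is finite, and let $T\to\infty$ along the sequence. Suppose that $\Lambda/T\to a$ in $\mathbb P_1$-probability, and that a statistic $S$ satisfies $\mathbb E_1e^{|S-\Lambda|}=e^{o(T)}$. Then threshold tests on $S$ with a fixed TPR $r\in(0,1)$ have $\mathrm{FPR}=e^{-aT+o(T)}$.*

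*Proof.* Let $\tau$ be the threshold and $\chi$ the probability of flagging, so that $\mathbf 1\{S>\tau\}\le\chi\le\mathbf 1\{S\ge\tau\}$ and $\mathbb E_1\chi=r$.

For each $\epsilon>0$, Markov's inequality gives $\mathbb P_1(|S-\Lambda|>\epsilon T)\le e^{-\epsilon T+o(T)}\to0$. Thus $S/T\to a$ in $\mathbb P_1$-probability, and $0<r<1$ forces $\tau/T\to a$. For the upper bound,

$$\mathbb E_0\chi\le e^{-\tau}\,\mathbb E_0e^S=e^{-\tau}\,\mathbb E_1e^{S-\Lambda}\le e^{-aT+o(T)}.$$

For the lower bound, for each $\epsilon>0$,

$$\mathbb E_0\chi=\mathbb E_1[\chi e^{-\Lambda}]\ge e^{-(a+\epsilon)T}\big(r-\mathbb P_1(\Lambda>(a+\epsilon)T)\big)=(r-o(1))\,e^{-(a+\epsilon)T}.\qquad ∎$$

**Lemma 2 (Finner [1992]).** *Let $Y_1,\dots,Y_T$ be bounded nonnegative functions of finitely many independent random variables. Suppose that each variable affects at most $\kappa$ of the functions, where $\kappa\ge1$ is an integer. Then*

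$$\mathbb E\prod_jY_j\le\prod_j\big(\mathbb EY_j^\kappa\big)^{1/\kappa}.$$

*Proof.* We induct on the number of variables. With no variables the two sides are equal. Otherwise pick one variable, let $\mathbb E'$ denote integration over it, and put $Y_j'=(\mathbb E'Y_j^\kappa)^{1/\kappa}$.

At most $\kappa$ factors depend on the chosen variable, so Hölder's inequality gives $\mathbb E'\prod_jY_j\le\prod_jY_j'$. The functions $Y_j'$ satisfy the hypothesis with one variable fewer, and $\mathbb E(Y_j')^\kappa=\mathbb EY_j^\kappa$. The induction hypothesis completes the proof. ∎
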